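\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rpm}{\texttt{RPM}}
\newcommand{\gpm}{\texttt{GPM}}

\title{Learning to Act Greedily on an Unknown Polymatroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modular function on a polymatroid is maximized by ordering the items by weight. We study how to learn this order when neither the weights nor the polymatroid are known. The agent orders $L$ items and observes a noisy payoff for each, such as a click. Its mean is the weight of the item times its marginal contribution, and neither factor is observed. The model has exponentially many parameters. We show that the exact optimum can nevertheless be learned in polynomial time. The regret in $n$ episodes is $\tilde O(L^3\sqrt{Kn})$, where $K\le L$ bounds the expected payoff of an episode, even if an adversary changes the polymatroid in every episode. For a fixed polymatroid whose singleton values are within a constant factor of each other, we prove that the minimax regret is $\min\{Kn, L\sqrt{KLn}\}$ up to logarithmic factors, and we attain it in polynomial time. Finally, if only the total payoff is observed, the regret can be linear for exponentially many episodes.
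\end{abstract}

\section{Introduction}

The greedy algorithm on a polymatroid sorts the items by weight and gives each item its marginal contribution to the items before it \citep{edmonds}. \citet{kveton} asked how to learn this order from experience. Their agent knows the polymatroid and observes the weight of every item that contributes. Its regret in $n$ episodes is $\tilde O(\sqrt{KLn})$ for $L$ items and rank $K$.

Often the agent has neither kind of information. Consider diverse recommendation, one of their motivating problems. The weight of a movie is its appeal, and its contribution is its novelty given the movies above it. The recommender does not know which movies its users treat as substitutes, and it sees only clicks. A movie without clicks may be unappealing, or it may be redundant.

We study the problem in which all that the agent knows is that a greedy order is optimal. In each episode it chooses an order and observes, for each item, a noisy product of the weight and the contribution. The polymatroid is an arbitrary monotone submodular function. It has $2^L-1$ unknown values, and an episode involves only $L$ of them. If we treat the orders, or the pairs of a prefix and an item, as arms, the resulting regret bounds are exponential in $L$. To our knowledge, no $\mathrm{poly}(L)\sqrt n$ bound was known for this problem.

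We have three results. First, the problem is efficiently learnable without any further assumption. Our algorithm \rpm{} has regret $\tilde O(L^3\sqrt{Kn})$ against the exact optimum, even when the polymatroid changes adversarially (Theorem~\ref{thm:general}). It never estimates the polymatroid. It relies on a conservation law: when two adjacent items are swapped, one gains exactly the contribution that the other loses. The changes in their payoffs are therefore in the ratio of their weights.

Second, we determine the minimax regret for fixed polymatroids whose singleton values are comparable. This class contains all loopless matroids, and all instances where the first item of a list is always examined. Our algorithm \gpm{} has regret $\tilde O(L\sqrt{KLn})$ (Theorem~\ref{thm:balanced}), and we prove a matching lower bound (Proposition~\ref{prop:lower}). So the price of observing only the products is a factor of $L$.

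Third, the payoffs of individual items are needed. If only their sum is observed, an unknown matroid can force linear regret for exponentially many episodes, even without noise (Proposition~\ref{prop:total}).

Throughout, $S+e$ stands for $S\cup\{e\}$ and $x(S)$ for $\sum_{e\in S}x(e)$. For a vector $c$ and a pair $p=\{e,e'\}$, we let $\partial_pc=|c(e)-c(e')|$. We assume $L,n\ge2$ and set $\lambda=10\log(nL)$. The notation $\tilde O$ hides powers of $\lambda$.

\section{Polymatroids}

A \emph{polymatroid} on $E=\{1,\dots,L\}$ is given by a monotone submodular function $f:2^E\to\R_+$ with $f(\emptyset)=0$. This section collects the classical facts that we use.

\subsection{Greedy Orders}

An order $\sigma$ of $E$ defines the \emph{contributions} $x_\sigma(e)=f(S+e)-f(S)$, where $S$ is the set of items before $e$. We have $x_\sigma(S)\le f(S)$ for all $S$, with equality when $S$ is a prefix of $\sigma$. Hence the \emph{slack}
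\[
g_\sigma(S)=f(S)-x_\sigma(S)
\]
is nonnegative and submodular, and it vanishes on the prefixes of $\sigma$.

We say that $\sigma$ \emph{sorts} $c\in\R^L$ if $c$ is nonincreasing along $\sigma$. Every order that sorts $c$ attains $h(c)=\max_\sigma\ip{c}{x_\sigma}$ \citep{edmonds}. The level sets of $c$ are prefixes of such an order. Integrating over them shows that the regret of any order $\sigma$ under $c$ is
\begin{equation}\label{eq:levels}
R(\sigma,c):=h(c)-\ip{c}{x_\sigma}=\int_{-\infty}^{\infty}g_\sigma(\{e:c(e)>s\})\,ds .
\end{equation}

\subsection{Adjacent Swaps}

Let $p=\{e,e'\}$ be adjacent in an order, directly after the prefix $S$. Define
\[
\kappa_p=f(S+e)+f(S+e')-f(S+e+e')-f(S),\qquad v_p=f(S+e+e')-f(S).
\]
The two contributions sum to $v_p$ in either orientation of the pair. Each item receives $\kappa_p$ more when it is first than when it is second, and no other item is affected by the orientation. Moreover, $0\le\kappa_p\le\min\{f(e),f(e'),v_p\}$. Both $\kappa_p$ and $v_p$ depend on $S$, which will be clear from the context.

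A \emph{layer} is an order together with a set $M$ of disjoint adjacent pairs. Flipping some pairs of $M$ does not change the set of items before any pair. So all pairs in a layer can be tested at once.

Odd-even transposition sort sorts $L$ items in $L$ rounds of disjoint adjacent swaps \citep[Section 5.3.4]{knuth}. Thus any two orders $\sigma,\sigma'$ are joined by a \emph{network} of layers $(\tau_1,M_1),\dots,(\tau_L,M_L)$. Here $\tau_1=\sigma$, flipping all pairs of $M_j$ turns $\tau_j$ into $\tau_{j+1}$, and $\tau_{L+1}=\sigma'$. Each pair on which $\sigma$ and $\sigma'$ disagree occurs in exactly one layer, and no other pair occurs. We denote the set of these pairs by $\cN(\sigma,\sigma')$, and take $\kappa_p$ and $v_p$ from the layer of $p$.

Let $\tau$ be obtained from any $\tau_j$ by flipping any subset of $M_j$. Adding up the effects of the swaps gives
\begin{equation}\label{eq:network}
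|\ip{c}{x_\tau-x_\sigma}|\le\sum_{p\in\cN(\sigma,\sigma')}\kappa_p\,\partial_pc\qquad\text{for all }c\in\R^L .
\end{equation}

\section{Bandits on Unknown Polymatroids}

\subsection{Model}

The items have unknown weights $w\in\R_+^L$. In episode $t$, the environment chooses a polymatroid $f_t$, which may depend on the earlier episodes and is never revealed. The agent then chooses an order $\sigma_t$, possibly at random, and observes payoffs $y_t\in[0,1]^L$. Given the past, $f_t$, and the agent's choices,
\[
\E[y_t(e)]=w(e)\,x_{\sigma_t}(e)\qquad\text{for all }e\in E,
\]
where the contributions are those of $f_t$. The entries of $y_t$ may be arbitrarily dependent, and their law may depend on the order, as in \citet{toprank}. Since any item can be placed first, $w(e)f_t(e)\le1$.

Let $K\in[1,L]$ be an upper bound on the expected total payoff of any order in any episode. Under the normalization $w\in[0,1]^L$ of \citet{kveton}, any such bound on the rank $f_t(E)$ serves as $K$. Our algorithms do not need to know $K$. The expected cumulative regret is
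\[
R(n)=\E\sum_{t=1}^nR_t(\sigma_t,w),
\]
where $R_t$ is \eqref{eq:levels} for $f_t$. So the agent competes with the best order of each episode.

The model includes the following problems.
\begin{itemize}
\item \emph{Diverse recommendation.} $f(S)$ is the total importance of the topics covered by $S$. The topics and their importance are unknown.
\item \emph{Position bias.} $f(S)=\chi_1+\dots+\chi_{|S|}$ for unknown examination probabilities $\chi_1\ge\dots\ge\chi_L$.
\item \emph{Cascades.} An examined item $e$ yields expected revenue $a(e)$ and ends the session with probability $q(e)>0$. Then $f(S)=1-\prod_{e\in S}(1-q(e))$ and $w=a/q$.
\item \emph{Scheduling.} Job $e$ has length $u(e)$ and earns $a(e)(T-u(S))$ in expectation if it starts after the jobs $S$, where $T\ge u(E)$. Then $f(S)=Tu(S)-\sum_{\{e,e'\}\subseteq S}u(e)u(e')$ and $w=a/u$.
\end{itemize}
An average of polymatroids is a polymatroid. So a single fixed $f$ also describes any population of users who share the weights and arrive i.i.d.

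\subsection{Algorithm for Arbitrary Polymatroids}

Both of our algorithms test pairs by playing them in both orientations. For a collection of episodes in which $p=\{e,e'\}$ is tested, we define three statistics:
\begin{itemize}
\item $A(e,e')$ is the total payoff of $e$ when it precedes $e'$, minus its total payoff when it follows $e'$;
\item $Q_p$ is the total payoff of both items;
\item $b_p=3\sqrt{\lambda Q_p}+12\lambda$ is a confidence radius.
\end{itemize}
Up to noise, $A(e,e')$ and $A(e',e)$ are $w(e)$ and $w(e')$ times the same unknown number. Thus
\begin{equation}\label{eq:ratio}
r(e,e')=\frac{\max\{A(e',e)-b_p,0\}}{\max\{A(e,e'),0\}+b_p}
\end{equation}
is a lower confidence bound on $w(e')/w(e)$.

Algorithm~\ref{alg:rpm} is \emph{Reciprocal Polymatroid Maximization} (\rpm). For each item $a$, it computes the plausible weight vector $c_a$ that is most favorable to $a$. It then tests a random layer between a central order and one of the $L$ extreme orders. An episode takes $O(L^3)$ arithmetic operations, by the Floyd--Warshall algorithm. If the product of $r$ around some cycle exceeds one, \rpm{} plays an arbitrary order and tests nothing. We will see that this is unlikely.

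\begin{algorithm}[t]
\caption{\rpm: Reciprocal polymatroid maximization.}\label{alg:rpm}
\begin{algorithmic}
\For{$t=1,\dots,n$}
\State Compute $r$ in \eqref{eq:ratio} from all earlier tests
\State $c_a(e)\gets$ the largest product of $r$ along a path from $a$ to $e$, with $c_a(a)=1$
\State Let $\sigma^0$ sort $c_0=\sum_{a\in E}c_a$, and let $\sigma^a$ sort $c_a$ with ties broken as in $\sigma^0$
\State Draw $a\in E$ uniformly, and a uniform layer $(\tau,M)$ of the network from $\sigma^0$ to $\sigma^a$
\State Play $\tau$ with each pair of $M$ oriented by a fair coin, and record a test of these pairs
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm for Balanced Polymatroids}

We call $f$ \emph{$\gamma$-balanced} if $f(e)\ge\gamma f(e')$ for all items $e,e'$. This condition concerns only the singletons, and the weights remain arbitrary. Let
\[
D=\log(3/\gamma),\qquad H=\lceil\log_2L\rceil+1,\qquad N_0=\lceil\sqrt n\rceil .
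\]

Algorithm~\ref{alg:gpm} is \emph{Gaussian Polymatroid Maximization} (\gpm). It works with the logarithms of the weights. After a short initialization, it stores a graph on the items. An edge $p=\{e,e'\}$ has a length $\ell_p$ and asserts the difference of the two log-weights up to an error $\ell_p$. The uncertainty about any pair $p=\{e,e'\}$ is measured by the metric
\[
d_p=\min\{D,\text{ length of a shortest path between $e$ and $e'$}\}.
\]

Every metric on at most $L$ points embeds in Euclidean space with distortion $O(\log L)$ \citep{bourgain}, and such an embedding can be found in polynomial time \citep{llr}. We scale the embedding and take its inner product with a standard Gaussian vector. This gives a centered Gaussian vector $\xi$ with
\begin{equation}\label{eq:embed}
2d_p\le\sqrt{\E(\partial_p\xi)^2}\le C_0\,d_p\log L\qquad\text{for all pairs }p,
\end{equation}
where $C_0$ is a universal constant. \gpm{} explores by perturbing its estimate with $\xi$. The estimate itself solves a system of difference constraints, so each batch is planned in polynomial time.

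\begin{algorithm}[t]
\caption{\gpm: Gaussian polymatroid maximization.}\label{alg:gpm}
\begin{algorithmic}
\State Place each item $e$ first in $N_0$ episodes, and let $S_0(e)$ be its total payoff in them
\State Put the items with $S_0(e)<36\lambda$ last in all later episodes, and ignore them below
\State $\theta_0(e)\gets\log(S_0(e)/(2N_0))$, and start with a graph without edges
\For{each batch}
\State Find $\mu$ with $\theta_0\le\mu\le\theta_0+D$ that satisfies all edges (use $\mu=\theta_0$ if there is none)
\State Draw $\xi$ as in \eqref{eq:embed}, and independently a uniform offset $o\in\{0,2D\}$
\State Form the blocks $B_k=\{e:o+4Dk\le\mu(e)<o+4D(k+1)\}$, $k\in\mathbb Z$
\State Let $\sigma$ sort $\mu$, and obtain $\sigma'$ from $\sigma$ by sorting each block by $\mu+\xi$
\State Draw a uniform layer $(\tau_j,M_j)$ of the network from $\sigma$ to $\sigma'$, padded to $L$ layers
\State Independently draw $N\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$ with probability proportional to $1/N$
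\State Play each of $\tau_j$ and $\tau_{j+1}$ for $N$ episodes, and compute $A$ and $b$ from this batch only
\ForAll{$p=\{e,e'\}\in M_j$, with $d$ as at the start of the batch}
\State $\ell_p\gets$ the largest of $1,\frac12,\frac14,\dots$ such that $2H\ell_p<d_p$
\If{$\ell_p\min\{A(e,e'),A(e',e)\}\ge4b_p$}
\State Add the edge $\big|\mu(e)-\mu(e')-\log\frac{A(e,e')}{A(e',e)}\big|\le\ell_p$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We first bound the regret of a single order by quantities that the agent can test (Section~\ref{sec:decomp}). We then prove the upper bounds (Section~\ref{sec:upper}) and the lower bounds (Section~\ref{sec:lower}), and compare them (Section~\ref{sec:discussion}).

\subsection{Regret Decomposition}\label{sec:decomp}

The regret of $\sigma$ is caused by the swaps between $\sigma$ and the optimal order. The agent does not know these swaps. Worse, $\kappa_p$ depends on the prefix, so a pair can matter near the optimum and be invisible elsewhere. The next two lemmas show that regret cannot be hidden in this way. It must also appear on the way to orders that the agent can construct.

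\begin{lemma}\label{lem:max}
If $c$ is the entrywise maximum of $c_1,\dots,c_m$, then $R(\sigma,c)\le\sum_aR(\sigma,c_a)$ for every order $\sigma$.
\end{lemma}
\begin{proof}
Each level set of $c$ is the union of the corresponding level sets of the vectors $c_a$. The slack is nonnegative and submodular, and hence subadditive. Apply \eqref{eq:levels}.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\sigma$ sort $\mu$, let $\theta\in\R^L$, and let $\xi$ be a centered Gaussian vector such that $\E(\partial_p\xi)^2\ge(\partial_p(\theta-\mu))^2$ for all pairs $p$. Then
\[
R(\sigma,\theta)\le7\,\E R(\sigma,\mu+\xi).
\]
\end{lemma}
\begin{proof}
Let $\zeta=G\cdot(\theta-\mu)$, where $G$ is a standard normal scalar independent of $\xi$. We first show that
\begin{equation}\label{eq:compare}
\E h(\mu+\zeta)\le\E h(\mu+\xi).
\end{equation}
The function $h$ is Lipschitz and satisfies $h(c+s\mathbf 1)=h(c)+sf(E)$. By \eqref{eq:levels} and the submodularity of the slack, it also satisfies $h(c\vee c')+h(c\wedge c')\le h(c)+h(c')$. Let $\tilde h$ be the convolution of $h$ with a Gaussian density. It inherits both properties and has bounded second derivatives. Therefore its Hessian $(\tilde h_{ee'})$ has zero row sums and nonpositive off-diagonal entries.

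Let $X_s=\mu+\sqrt s\,\xi+\sqrt{1-s}\,\zeta$ for $s\in(0,1)$. Gaussian integration by parts gives
\begin{align*}
\frac{d}{ds}\E\tilde h(X_s)
&=\frac12\sum_{e,e'}\big(\E[\xi(e)\xi(e')]-\E[\zeta(e)\zeta(e')]\big)\,\E\tilde h_{ee'}(X_s)\\
&=\frac12\sum_{p=\{e,e'\}}\big(\E(\partial_p\xi)^2-\E(\partial_p\zeta)^2\big)\,\E[-\tilde h_{ee'}(X_s)]\ \ge\ 0,
\end{align*}
where the second equality uses the zero row sums. As the variance of the convolution tends to zero, $\tilde h\to h$ uniformly. This proves \eqref{eq:compare}.

Now let $\phi(z)=R(\sigma,\mu+z)$. It differs from $h(\mu+z)$ by an affine function, so $\E\phi(\zeta)\le\E\phi(\xi)$. Also, $\phi$ is convex and nonnegative with $\phi(0)=0$. Hence $\phi(\zeta)\ge\phi(\theta-\mu)$ whenever $G\ge1$, and this event has probability greater than $1/7$.
\end{proof}

\subsection{Upper Bounds}\label{sec:upper}

\begin{theorem}[arbitrary polymatroids]\label{thm:general}
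For any weights and any adaptively chosen polymatroids $f_1,\dots,f_n$, the regret of \rpm{} is
\[
R(n)=O\big(L^3\sqrt{Kn}\,\log^2(nL)\big).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: confidence bounds.} Let $\Gamma_p$ be half the sum of the values $\kappa_p$ over the tests of $p$ so far. Condition on the past, $f_t$, and the chosen layer. If $p=\{e,e'\}$ is tested, the increment of $A(e,e')$ has mean $w(e)\kappa_p/2$. We apply Lemma~\ref{lem:conc} in the appendix to the two sums that form $A(e,e')$, for all ordered pairs. With probability at least $1-1/(nL)$, at all times and for all pairs,
\begin{equation}\label{eq:good}
|A(e,e')-w(e)\Gamma_p|\le b_p .
\end{equation}
The failure of this event adds at most $1$ to the regret.

Fix an episode at whose start \eqref{eq:good} holds. By \eqref{eq:ratio},
\begin{equation}\label{eq:rbounds}
w(e)\,r(e,e')\le w(e'),\qquad r(e,e')\ge\frac{w(e')\Gamma_p-2b_p}{w(e)\Gamma_p+2b_p},
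\end{equation}
and $r(e,e')>0$ implies $w(e')>0$. So a cycle with a positive product has only positive weights, and then its product is at most one. Thus the vectors $c_a$ are well defined. Each of them, and hence also $c_0$, satisfies
\begin{equation}\label{eq:cone}
c(e')\ge r(e,e')\,c(e)\qquad\text{for all }e\ne e'.
\end{equation}
Applying \eqref{eq:rbounds} along paths gives $w(a)c_a\le w$, with equality in entry $a$. Therefore $w$ is the entrywise maximum of the vectors $w(a)c_a$.

\emph{Step 2: only uncertain pairs are swapped.} For $p=\{e,e'\}$, let $m_p=\max\{w(e),w(e')\}$ and $\omega_p=\min\{m_p,8b_p/\Gamma_p\}$. We claim that
\begin{equation}\label{eq:width}
\partial_pw\le\omega_p\quad\text{and}\quad w(a)\,\partial_pc_a\le\omega_p\qquad\text{for all }p\in\cN(\sigma^0,\sigma^a).
\end{equation}
Both quantities are at most $m_p$, so we may assume $\Gamma_p>0$. Let $e$ precede $e'$ in $\sigma^a$. Then $c_a(e)>c_a(e')$ by the tie rule, and $c_0(e')\ge c_0(e)>0$. By \eqref{eq:cone}, both $r(e,e')$ and $r(e',e)$ are at most one. So \eqref{eq:rbounds} gives $\Gamma_p\partial_pw\le4b_p$. Moreover,
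\[
w(a)\,\partial_pc_a\le w(e)\big(1-r(e,e')\big)\le w(e)\,\frac{\Gamma_p\partial_pw+4b_p}{w(e)\Gamma_p+2b_p}\le\frac{8b_p}{\Gamma_p}.
\]

\emph{Step 3: one episode.} The order $\sigma^a$ sorts $w(a)c_a$. By Lemma~\ref{lem:max}, \eqref{eq:network}, and \eqref{eq:width},
\[
R_t(\sigma^0,w)\le\sum_{a\in E}\ip{w(a)c_a}{x_{\sigma^a}-x_{\sigma^0}}\le\sum_{a\in E}\ \sum_{p\in\cN(\sigma^0,\sigma^a)}\kappa_p\omega_p=:Z_t .
\]
The same two inequalities show that the played order earns at most $Z_t$ less than $\sigma^0$. So its regret is at most $2Z_t$. Each of the $L^2$ layers is chosen with probability $L^{-2}$, independently of $f_t$. Hence $Z_t$ is $L^2$ times the conditional expectation of the sum of $\kappa_p\omega_p$ over the tested pairs.

\emph{Step 4: all episodes.} Fix $p$ with $m_p>0$, and let $B\ge1$ be the final value of $8b_p$. Let $U_i$ be the value of $m_p\Gamma_p$ after the $i$-th test of $p$. Since $m_p\kappa_p\le1$, we have $U_i-U_{i-1}\le1/2$. The radius $b_p$ never decreases, so the sum of $\kappa_p\omega_p$ over all tests of $p$ is at most
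\[
\sum_i2(U_i-U_{i-1})\min\Big\{1,\frac B{U_{i-1}}\Big\}\le6B\sum_i\frac{U_i-U_{i-1}}{B+U_i}\le6B\log(1+n).
\]
The pairs tested in an episode are disjoint, so $\E\sum_pQ_p\le Kn$ at the end. The Cauchy--Schwarz inequality gives $\E\sum_pb_p\le3L\sqrt{\lambda Kn}+6\lambda L^2$. Therefore
\[
R(n)\le96L^2\big(3L\sqrt{\lambda Kn}+6\lambda L^2\big)\log(1+n)+1 .
\]
This proves the claim when $n\ge L^2$. Otherwise it follows from $R(n)\le Kn$.
\end{proof}

The next bound is smaller by a factor of $L^{3/2}$. A factor of $L$ is saved because Lemma~\ref{lem:gauss} replaces the sum in Lemma~\ref{lem:max} by an average. A factor of $\sqrt L$ is saved because \gpm{} needs only $\tilde O(L)$ ratios and infers the others along paths.

\begin{theorem}[balanced polymatroids]\label{thm:balanced}
Let $f_t=f$ be a fixed $\gamma$-balanced polymatroid. For any weights, the regret of \gpm{} is
\[
R(n)\le C_\gamma\,L\sqrt{KLn}\,\log^5(nL),
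\]
where $C_\gamma$ is bounded by a polynomial in $1/\gamma$.
\end{theorem}
\begin{proof}
In this proof, $O(\cdot)$ hides polynomials in $1/\gamma$, such as $\alpha=\exp(6D)$. Dividing $f$ and multiplying $w$ by the same number changes no payoff. So, apart from the trivial case $f=0$, we may assume $\gamma\le f(e)\le1$ for all $e$.

For the analysis, we let \gpm{} complete $n$ batches, which cover the horizon. We apply Lemma~\ref{lem:conc} to each $S_0(e)$, and to the total payoff of each item in each half of each batch. All these bounds hold with probability at least $1-1/(nL)$. Their failure adds at most $1$ to the regret in the first $n$ episodes. Let $\mathcal G_i$ be the event that they hold before batch $i$.

\emph{Step 1: initialization.} The initial episodes cost at most $KLN_0\le2L\sqrt{KLn}$. An ignored item has $w(e)f(e)\le54\lambda/N_0$. Moving such items to the end of an optimal order does not reduce the contribution of any other item. So ignoring them costs at most $54\lambda L\sqrt n$ in total. From now on we restrict $f$ to the remaining items.

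Each remaining item satisfies $S_0(e)/2\le N_0w(e)f(e)\le3S_0(e)/2$. Thus $\theta=\log w$ satisfies $\theta_0\le\theta\le\theta_0+D$.

\emph{Step 2: the edges are correct and few.} Within a batch, the concentration bounds give
\begin{equation}\label{eq:batch}
|A(e,e')-Nw(e)\kappa_p|\le b_p .
\end{equation}
If $p$ is added, then $Nw(e)\kappa_p/A(e,e')$ lies in $[1-\ell_p/4,1+\ell_p/4]$, and likewise for $e'$. So $\theta$ satisfies the new edge. On $\mathcal G_i$, both $\theta$ and $\mu$ satisfy all constraints, and hence
\begin{equation}\label{eq:lip}
\|\theta-\mu\|_\infty\le D,\qquad\partial_p(\theta-\mu)\le2d_p\quad\text{for all pairs }p .
\end{equation}

Every added edge has $\ell_p\ge4b_p/N\ge1/n$, so there are $O(\lambda)$ possible lengths. Fix one of them. The edges of this length that are added in one batch form a matching. Since $d_p>2H\ell_p$, the ends of a new edge are not joined by a path of at most $2H$ earlier edges of this length. By Lemma~\ref{lem:spanner}, at most $2HL$ edges have this length. Thus every run adds $O(L\lambda^2)$ edges.

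\emph{Step 3: the regret within a batch.} Condition on a history in $\mathcal G_i$, and write $\cN=\cN(\sigma,\sigma')$. Every pair of $\cN$ lies inside a block. Let $W_k=\exp(o+4Dk+5D)$, and let $W_p=W_k$ for $p\subseteq B_k$. By \eqref{eq:lip},
\begin{equation}\label{eq:W}
W_k/\alpha\le w(e)\le W_k\qquad\text{for all }e\in B_k .
\end{equation}
In particular, $W_p\kappa_p\le\alpha$.

Let $I_{o,k}=[o+4Dk+D,\ o+4Dk+3D)$. Over both offsets and all $k$, these intervals partition $\R$. Fix $o$ and $k$, and let $P$ be the union of the blocks before $B_k$. Let $R^k$ denote the regret \eqref{eq:levels} in the polymatroid $S\mapsto f(P\cup S)-f(P)$ on $B_k$, with orders and vectors restricted to $B_k$. The slack of $S$ in this polymatroid is $g_\sigma(P\cup S)$.

For $s\in I_{o,k}$, \eqref{eq:lip} implies $P\subseteq\{\theta>s\}\subseteq P\cup B_k$. By Lemma~\ref{lem:gauss}, whose condition follows from \eqref{eq:embed} and \eqref{eq:lip},
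\[
\int_{I_{o,k}}g_\sigma(\{\theta>s\})\exp(s)\,ds\le W_kR^k(\sigma,\theta)\le7W_k\,\E_\xi R^k(\sigma,\mu+\xi).
\]
A pair $p\in\cN$ is ordered oppositely by $\mu$ and $\mu+\xi$, so $\partial_p\mu+\partial_p(\mu+\xi)=\partial_p\xi$. Apply \eqref{eq:network} to the vector that equals $\mu+\xi$ on $B_k$ and zero elsewhere. This gives
\[
R^k(\sigma,\mu+\xi)\le\sum_{p\in\cN,\ p\subseteq B_k}\kappa_p\,\partial_p\xi .
\]
By \eqref{eq:levels}, $R(\sigma,w)=\int g_\sigma(\{\theta>s\})\exp(s)\,ds$. Summing over $k$ and the two offsets yields
\[
R(\sigma,w)\le14\,\E_{o,\xi}\sum_{p\in\cN}W_p\kappa_p\,\partial_p\xi .
\]

The regret of a played order exceeds that of $\sigma$ by at most $\sum_{p\in\cN}\kappa_p\partial_pw$, and $\partial_pw\le W_p\,\partial_p\theta\le W_p(\partial_p\xi+2d_p)$. A standard normal $G$ satisfies $\E\max\{|G|-\sqrt{2\lambda},0\}\le\exp(-\lambda)$. So by \eqref{eq:embed}, we can replace every $\partial_p\xi$ by $O(\lambda^{3/2})d_p$ at a total expected cost of $O(1/n)$.

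Let $z_p=W_p\kappa_pd_p$. The length $N$ is independent of the played orders, and $\E N=O(\lambda)$. Hence the conditional expected regret of the batch is at most
\begin{equation}\label{eq:batchregret}
O(\lambda^{5/2})\,\E\sum_{p\in\cN}z_p+O(\lambda/n).
\end{equation}

\emph{Step 4: regret produces edges.} Let $\beta=3600\lambda(4HD\alpha)^2=O(\lambda^3)$. For $p\in\cN$ with $z_p>0$, let
\[
N_p=\beta W_pv_p/z_p^2 .
\]
We omit the pairs with $z_p=0$ below. Since $z_p^2\le\alpha D^2W_pv_p$, we have $N_p\ge1$. We claim that a tested pair with $N\ge N_p$ is added whenever the concentration bounds hold in the batch.

To see this, let $u=\ell_p\kappa_p\min\{w(e),w(e')\}$. By \eqref{eq:W} and $d_p/(4HD)\le\ell_p\le1$,
\[
z_p/(4HD\alpha)\le u\le W_pv_p .
\]
Lemma~\ref{lem:conc} gives $Q_p\le4NW_pv_p+8\lambda$, and so $b_p\le6\sqrt{\lambda NW_pv_p}+21\lambda$. If $N\ge N_p$, then $Nu^2\ge3600\lambda W_pv_p$. This implies both $Nu\ge60\sqrt{\lambda NW_pv_p}$ and $Nu\ge3600\lambda$, and hence $Nu\ge5b_p$. By \eqref{eq:batch},
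\[
\ell_p\min\{A(e,e'),A(e',e)\}\ge Nu-b_p\ge4b_p,
\]
which proves the claim.

Let $X_i$ be the number of pairs tested in batch $i$ that have $N\ge N_p$, and let $\bar X_i$ be its expectation given the history. Set both to zero outside $\mathcal G_i$. By the claim, Step 2, and $\sum_iX_i\le nL$,
\begin{equation}\label{eq:budget}
\E\sum_{i=1}^n\bar X_i=O(L\lambda^2).
\end{equation}

Every possible value $m$ of $N$ has probability at least $1/(2m)$. So $\Pr(N\ge N_p\mid o,\xi)\ge1/(4N_p)$ when $N_p\le n$. Each pair of $\cN$ is tested with probability $1/L$. Therefore, given the history,
\[
\E\sum_{p\in\cN}\frac1{N_p}\le4L\bar X_i+\frac{L^2}n .
\]
By \eqref{eq:W}, the sum of $W_pv_p$ over one layer is at most $\alpha K$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:cs}
\E\sum_{p\in\cN}z_p=\E\sum_{p\in\cN}\sqrt{\frac{\beta W_pv_p}{N_p}}\le\sqrt{\alpha\beta KL\Big(4L\bar X_i+\frac{L^2}n\Big)} .
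\end{equation}

\emph{Step 5: all batches.} By \eqref{eq:batchregret} and \eqref{eq:cs}, the expected regret of all batches $i$ that start in $\mathcal G_i$ is at most
\[
O(\lambda^4L\sqrt K)\ \E\sum_{i=1}^n\sqrt{\bar X_i+L/n}+O(\lambda).
\]
By concavity and \eqref{eq:budget}, the expectation is $O(\lambda\sqrt{Ln})$. Adding the cost of Step 1 completes the proof.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

Our first lower bound uses a scheduling problem. The expected payoff of a job does not depend on its own length. The length is visible only through a small delay of the later jobs, and we mask such delays by noise at all scales.

\begin{proposition}\label{prop:lower}
For all $L$, $K\in[1,L]$, and $n$, and for every algorithm, there is an instance with binary payoffs on which
\[
R(n)\ge\frac1{384}\min\bigg\{\frac{Kn}3,\ \frac{L\sqrt{KLn}}{\sqrt{10H^3}}\bigg\},\qquad H=\lceil\log_2L\rceil+1 .
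\]
Its weights lie in $[\frac12,1]$. Its polymatroid is fixed and $\frac12$-balanced, with $f(e)\le1$ and $f(E)\le K$.
\end{proposition}
\begin{proof}
Let $q=K/L$ and $\delta=\min\{1/3,\ L/\sqrt{10qnH^3}\}$. Draw the lengths $u(e)\in\{1-\delta,1+\delta\}$ independently and uniformly, and let
\[
f(S)=\frac q4\bigg(3u(S)-\frac1L\sum_{\{e,e'\}\subseteq S}u(e)u(e')\bigg),\qquad w(e)=\frac2{3u(e)} .
\]
The contribution of $e$ after $S$ is $\frac q4u(e)(3-u(S)/L)$, which is positive and decreasing in $S$. Also $f(e)\in[q/2,q]$. So the instance has the stated properties.

Let $S_k$ be the set of items before position $k$. The expected payoff at this position is $q\eta_k$, where
\[
\eta_k=\frac12-\frac{u(S_k)}{6L}\in\Big[\frac14,\frac12\Big].
\]
Call a pair \emph{inverted} if a long job precedes a short one. The regret of an order is $q\delta/(3L)$ times its number of inverted pairs.

We now define the noise. Consider the dyadic subintervals $I$ of $\{1,\dots,2^{H-1}\}$. Each position lies in $H$ of them. Let $a=1/(4H)$, and let $\psi(z)=a^{-1/2}\cos(\pi z/(2a))$ on $[-a,a]$ and zero elsewhere. With probability $1-q$, all payoffs of the episode are zero. Otherwise we draw independent variables $Z_I$ with density $\psi^2$. Given these, the payoffs are independent Bernoulli variables, with mean $\eta_k+\sum_{I\ni k}Z_I\in[0,1]$ at position $k$. The expected payoffs are as required.

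Fix two items and the lengths of all others. Consider the two instances in which exactly one of the two items is long. For any order, their vectors $\eta$ differ by a constant of absolute value $\delta/(3L)$ on an interval of positions, and agree elsewhere. This interval is a disjoint union of at most $2H$ dyadic intervals. So the payoffs in one instance can be generated as in the other, after shifting at most $2H$ variables $Z_I$ by this constant.

The Hellinger affinity $\int\sqrt{dP\,dP'}$ between the laws of $Z_I$ and $Z_I+s$ is
\[
1-\frac12\int(\psi(z-s)-\psi(z))^2dz\ge1-\frac{s^2}2\int\psi'(z)^2dz=1-\frac{\pi^2s^2}{8a^2}.
\]
Affinity is multiplicative over independent variables and does not decrease under randomized maps. So for every order, the two laws of the payoffs have affinity at least $1-5qH^3\delta^2/L^2\ge1-1/(2n)$. By induction over the episodes, the two laws of the whole history have affinity at least $1/2$.

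Le Cam's inequality $\int\min\{dP,dP'\}\ge\frac12(\int\sqrt{dP\,dP'})^2$ shows that, in any episode, the probabilities of inverting the pair in the two instances sum to at least $1/8$. The two lengths differ with probability $1/2$. So each pair is inverted in each episode with probability at least $1/32$. The average regret over the instances is at least
\[
n\cdot\frac{q\delta}{3L}\cdot\frac1{32}\binom L2\ge\frac{Kn\delta}{384}.\qedhere
\]
\end{proof}

Our second lower bound concerns an agent that observes only the total payoff.

\begin{proposition}\label{prop:total}
Let $L$ be a multiple of $8$ and $n\le\frac12\exp(L/16)$. For every algorithm that observes only $\sum_ey_t(e)$, there is a loopless matroid with weights in $\{0,1\}$ and noiseless payoffs on which $R(n)\ge Ln/16$.
\end{proposition}
\begin{proof}
Let $B$ be a uniformly random set of $L/2$ items. They have weight zero, and the others have weight one. A set $S$ is independent if $|S|\le L/2$ and $|S\cap B|\le L/8$. This defines a laminar matroid, and the optimal payoff is $L/2$.

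Suppose that the first half of an order contains at least $L/8$ items of $B$. Then the greedy basis contains exactly $L/8$ of them, and the payoff is $3L/8$. For a fixed order, this condition fails with probability at most $\exp(-L/16)$, by Hoeffding's inequality for sampling without replacement.

Run the algorithm against the constant feedback $3L/8$. The resulting $n$ orders are independent of $B$. With probability at least $1/2$, all of them satisfy the condition. In that case the real run is the same, and its regret is $Ln/8$.
\end{proof}

\subsection{Discussion of Theoretical Results}\label{sec:discussion}

Fix $\gamma\le1/2$. Theorem~\ref{thm:balanced}, Proposition~\ref{prop:lower}, and the trivial bound $Kn$ show that the minimax regret on unknown $\gamma$-balanced polymatroids is
\[
\tilde\Theta\big(\min\{Kn,\ L\sqrt{KLn}\}\big)
\]
for all $K$, $L$, and $n$. The hard instances satisfy the normalization of \citet{kveton}, whose algorithm has regret $\tilde O(\sqrt{KLn})$ when the weights are observed. Thus exponentially many additional unknowns cost a factor of $L$, up to logarithms.

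Balance is used only in Step 1 of the proof of Theorem~\ref{thm:balanced}, to locate the weights within a constant factor. If the weights are known to be within a constant factor of each other, the initialization can be skipped, and the same bound holds for every fixed polymatroid.

Proposition~\ref{prop:total} also explains why our algorithms estimate ratios and not only signs. In its instance, almost every order lies on a plateau where no adjacent swap changes the total payoff. The individual payoffs still reveal that certain items have equal weights. This knowledge lets the agent move those items together and leave the plateau.

\section{Related Work}

\citet{kveton} introduced polymatroid semi-bandits. For matroids, later work obtained asymptotically optimal regret \citep{talebi} and simultaneous stochastic and adversarial guarantees \citep{chen}. \citet{nguyen} limit the agent to finitely many expected queries to an independence oracle. In all of these papers, the agent observes samples of the weights and knows which items contributed.

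The closest work with unobserved contributions is online learning to rank. \citet{komiyama} study unknown position bias, and \citet{zoghi} and \citet{toprank} handle broad classes of click models with one algorithm. The latter obtain regret $\tilde O(\sqrt{K^3Ln})$ for lists of length $K$. They assume that an item receives at least as many clicks as a less attractive item would in its place, if the two were exchanged. Diversity violates this assumption already with three items. Let items $1$ and $2$ cover one topic, let item $3$ cover another, and let $w(2)>w(3)>0$. Then item $2$ earns more than item $3$ in the first position, and less after item $1$. Their class and ours are incomparable, and on position-based models with short lists their bound is smaller than ours.

Unknown diversity has mostly been studied as online submodular maximization. The guarantees there are relative to an approximation of the optimum \citep{radlinski08,niazadeh,nikolaou}, and some also require known topic features \citep{yue}. Our objective is different. The submodular function determines the contributions in a complete order, and we compete with the exact optimum.

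Several of our tools are borrowed. The identity for adjacent swaps is standard in submodular minimization \citep{iff}. Randomizing disjoint adjacent pairs is due to \citet{radlinski06} and is used for bandit ranking by \citet{bubblerank}. Inequality \eqref{eq:compare} is a Sudakov--Fernique inequality for $h$, and we prove it by the usual interpolation \citep{kahane,chatterjee}. Lemma~\ref{lem:spanner} and its proof are due to \citet{bodwin}.

\section{Conclusions}

An agent can learn to act greedily without knowing the polymatroid and without observing a weight or a contribution. The payoffs of individual items suffice for $\tilde O(\mathrm{poly}(L)\sqrt n)$ regret in polynomial time, and their sum does not. On balanced polymatroids, our bounds are tight up to logarithmic factors.

Two gaps remain. For polymatroids that are unbalanced or change adversarially, our upper and lower bounds differ by a factor of $L^{3/2}$, up to logarithms. Also, Proposition~\ref{prop:lower} uses dependent payoffs, and we do not know the minimax regret when the payoffs are conditionally independent.

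\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_m\in[0,1]$ be adapted to a filtration. Let $S_t$ be the sum of the first $t$ variables, and let $V_t$ be the sum of their conditional means. With probability at least $1-2m\exp(-\lambda)$, for all $t\le m$,
\[
|S_t-V_t|\le2\sqrt{\lambda S_t}+6\lambda\qquad\text{and}\qquad S_t\le2V_t+2\lambda .
\]
\end{lemma}
\begin{proof}
For $|s|\le1$ and $z\in[0,1]$, we have $\exp(sz)\le1+(s+s^2)z$. Hence $\exp(s(S_t-V_t)-s^2V_t)$ is a supermartingale. Apply the maximal inequality with $s=\pm1/k$ for $k=1,\dots,m$. With the stated probability, $|S_t-V_t|\le V_t/k+k\lambda$ for all $t$ and $k$. The choice $k=\max\{1,\lceil\sqrt{V_t/\lambda}\rceil\}$ gives
\[
|S_t-V_t|\le2\sqrt{\lambda V_t}+\lambda .
\]
This implies the second claim. It also implies $(\sqrt{V_t}-\sqrt\lambda)^2\le S_t+2\lambda$, and so $\sqrt{V_t}\le\sqrt{S_t}+\frac52\sqrt\lambda$. Substituting this into the display gives the first claim.
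\end{proof}

\begin{lemma}[\citealp{bodwin}]\label{lem:spanner}
Let $H\ge\log_2(2L)$ be an integer. A graph on at most $L$ vertices is built by adding matchings one after another. Suppose that the ends of no new edge are joined by a path of at most $2H$ edges from earlier matchings. Then the graph has at most $2HL$ edges.
\end{lemma}
\begin{proof}
Call a walk \emph{increasing} if it has $H$ edges and each belongs to a later matching than the previous one. We bound the number of increasing walks from both sides.

Suppose that two distinct increasing walks have the same start and the same end. Remove their common final part. Their last edges are now distinct and share a vertex, so they belong to different matchings. The later of the two is later than all other edges of both walks, and those edges join its ends. This contradicts the assumption. So there are at most $L^2$ increasing walks.

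Next, every subgraph with at least $HL/2$ edges contains an increasing walk. Indeed, put a token on each vertex, process the matchings in order, and exchange the tokens across each edge. The tokens make at least $HL$ moves, so one of them makes at least $H$. By repeatedly deleting an edge of such a walk, we see that a subgraph with $m'$ edges has at least $m'-HL/2$ increasing walks.

Let the graph have $m>HL$ edges, and keep each independently with probability $\rho=HL/m$. Taking expectations gives $L^2\rho^H\ge HL/2$. Hence $m/(HL)\le(2L)^{1/H}\le2$.
\end{proof}

\end{document}
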